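# One Hidden Layer Reads Superposed Features at Nearly the Compressed Sensing Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose $m$ features, at most $k$ of them active, are stored linearly in $d$ neurons. Garg, Kleinberg and Peng showed that linear probes need $d$ to be essentially quadratic in $k$, whereas unrestricted decoders need only $d=O(k\log(m/k))$. This leaves open how much computation it takes to close the gap. We prove that one hidden layer of polynomial size closes the gap in the exponent. For every $\delta>0$ and fixed accuracy, there is an embedding with $d=O(k^{1+\delta}\log^2m)$ from which such a ReLU network recovers every $k$-sparse vector in $[-1,1]^m$. For nonnegative features, $d=O(k^{1+\delta}\log(2m/k))$ suffices, even under noise of constant norm. No decoder works with $d<k$. The network simulates a mixture of linear experts whose router filters out the interference of inactive features.

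## 1 Introduction

Language models appear to represent many more features than they have neurons. The linear representation hypothesis explains this by assigning a direction to each feature, so that an activation is a sparse combination of directions (Elhage et al., 2022). When features outnumber neurons, the directions cannot be orthogonal, and each feature disturbs the readout of the others.

Garg et al. (2026) determined the cost of this interference. For linear probes to recover every $k$-sparse vector in $[-1,1]^m$ to fixed accuracy, dimension $O(k^2\log m)$ is sufficient and $\Omega(\frac{k^2}{\log k}\log\frac mk)$ is necessary. The barrier persists for binary features, and when a bias and an activation function follow the probe. In contrast, $\ell_1$ minimization needs only $O(k\log(m/k))$ dimensions (Candès et al., 2006).

These results do not cover the most common nonlinear probe, a network with one hidden layer. Universal approximation lets such a network imitate $\ell_1$ minimization, but gives no polynomial bound on its size. Unrolled iterative algorithms have polynomial size, but their guarantees approach exponent one only as the depth grows. What is the best exponent of $k$ for one hidden layer of polynomial size?

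We show that the answer is one. Our starting point is the analysis of Mixtures of Experts (MoEs) by Sun et al. (2026). They observe that a dense linear estimator collects noise from all feature blocks, while a routed estimator collects it only from the selected block. We apply this idea to interference. After a router has discarded most inactive features, the remaining interference matrix has small norm, and a polynomial of constant degree in the gates undoes it.

The main difficulty is to compute the router in the same layer. Signed features can cancel, so a block that looks empty may contain active features. We handle this with a hierarchy of blocks, in which each level certifies that the next is too lightly loaded for cancellation to hide anything.

**Contributions**

- We prove that one hidden layer of polynomial size reads signed features from dimension $O(k^{1+\delta}\log^2m)$, for every $\delta>0$.
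- For nonnegative features we remove one logarithm and tolerate noise proportional to the target error. Dimension $O(k\log(2m/k))$ is reached at polynomial size with $O(\log\log k)$ layers.
- We show that width is essential. Probes that read at most $k/2$ linear forms remain subject to the quadratic barrier, whatever they compute afterwards.

## 2 Related Work

**Capacity of superposition.** We use the worst-case model of Garg et al. (2026), which is the closest earlier work. Vompa (2026) studies linear accessibility under high-probability guarantees, and Shi et al. (2026) survey the area. Gated sparse autoencoders separate detecting a feature from estimating its magnitude (Rajamanoharan et al., 2024), as our probe does.

**Neural networks for sparse recovery.** Thresholding algorithms (Blumensath and Davies, 2009) can be unrolled into networks (Gregor and LeCun, 2010; Chen et al., 2018). Their standard analysis contracts the error by a fixed factor per layer. At dimension $O(k\log(m/k))$, this gives depth $O(\log k)$. Bamberger et al. (2023) study bias-free networks on unbounded sparse vectors. They show that one hidden layer fails and, through universal approximation, that two suffice. Our networks have biases and our features are bounded, so their negative result does not apply.

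**Expanders and group testing.** Finding a short list that contains the support is a standard step in group testing (Indyk et al., 2010). For nonnegative signals, Khajehnejad et al. (2011) discard the coordinates adjacent to zero measurements and solve for the rest. Lemma A.3 adapts the $\ell_1$ isometry argument of Berinde et al. (2008) to a truncated absolute value. Lemma A.2 is a standard sampler construction.

**Fourier representations.** Converting a Fourier integral into a shallow network by sampling goes back to Barron (1993); see also Rahimi and Recht (2007). The new steps here are the hierarchical router for signed features and the proof that routing and interference removal together have polynomial Fourier mass.

## 3 Problem Setting

**Notations.** We write $\|\cdot\|$ for the Euclidean and operator norms, and $\log$ for the base-two logarithm. Throughout, $m\ge2$, $1\le k\le m$ and $0<\epsilon<1$. Implicit constants are absolute unless subscripted. An integer $16\le r\le32k/\epsilon$ controls the redundancy of the embedding, and
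$$h=\left\lceil \frac{\log(16k/\epsilon)}{\log r}\right\rceil .$$
The *size* of a network is the larger of its number of hidden units and its largest parameter in absolute value.

**Problem formulation.** Let $\mathcal Z_k$ be the set of $k$-sparse vectors in $[-1,1]^m$, and let $\mathcal Z_k^+$ be its nonnegative part. Consider a matrix $A\in\mathbb R^{d\times m}$ with columns of norm at most $2$, and a probe $f:\mathbb R^d\to\mathbb R^m$. We call $(A,f)$ an *$(\epsilon,\sigma)$-readout* of a set $\mathcal Z$ if
$$\|f(Az+e)-z\|<\epsilon\qquad\text{for all }z\in\mathcal Z\text{ and }\|e\|\le\sigma .$$
Garg et al. require this only for $e=0$ and in the $\ell_\infty$ norm, so our upper bounds hold in their model. As in their work, the goal is to minimize $d$ over both $A$ and $f$.

Every readout of $\mathcal Z_k$ or $\mathcal Z_k^+$ with $\epsilon\le1/2$ has $d\ge k$. Otherwise $A$ annihilates a $k$-sparse vector of $\ell_\infty$ norm one. Its positive and negative parts then have the same activation and lie at distance at least one.

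### 3.1 Why Fourier mass?

Routing multiplies functions, which a single hidden layer cannot do directly. We therefore work in a class that is closed under products. A function $F$ is a *wave of mass $C$ and bandwidth $\Omega$* if
$$F(x)=\int\cos(\langle\xi,x\rangle+\varphi)\,d\nu(\xi,\varphi)$$
for a signed measure $\nu$ of total variation at most $C$, supported on $\|\xi\|\le\Omega$ and $|\varphi|\le\pi$.

Under sums, masses add. Under products, masses multiply and bandwidths add, by the product formula for cosines. On a ball of polynomial radius, a wave of polynomial mass and bandwidth is approximated by one hidden layer of polynomial size (Lemma A.1).

Our basic test for zero is $\kappa(u)=(\sin u/u)^2$. Since $\sin u/u=\frac12\int_{-1}^1\cos(\xi u)\,d\xi$, it is a wave of mass $1$ and bandwidth $2$. It satisfies
$$\max\{0,1-u^2\}\le\kappa(u)\le\min\{1,u^{-2}\}.$$
A product of arbitrarily many such tests still has mass one.

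### 3.2 Linear experts behind a router

The embedding has two parts. A matrix $R$ feeds the router, which produces gates $G=\operatorname{diag}(g_1,\dots,g_m)$. A matrix $\Phi$ feeds the experts, which receive $y=\Phi z+e'$.

Let $\Gamma=I-\Phi^\top\Phi$ be the interference matrix. The dense probe is $\Phi^\top y=z-\Gamma z+\Phi^\top e'$. The routed probe is
$$\hat z=\sum_{t=0}^{J-1}(G\Gamma G)^t\,G\Phi^\top y,\qquad J=2h. \tag{1}$$
Each term in the expansion of (1) is a linear expert multiplied by a product of gates. For binary gates, (1) is the truncated Neumann series for least squares on the selected features. If $\Phi$ has fewer than $m$ rows, then $\|\Gamma\|\ge1$. Routing will give $\|G\Gamma G\|\le r^{-1/2}$.

## 4 One Hidden Layer Can Handle Superposition

We first state the guarantee for the router and then its consequences. The proofs are in Appendix A.

### 4.1 Routing Reduces to Counting

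An *$(N,\sigma)$-router* for $\mathcal Z$ consists of a matrix $R$ with unit columns and scores $q_1,\dots,q_m$ with values in $[0,1]$. Each score is a wave of mass one and bandwidth $(m/\epsilon)^{O(1)}$. For every $z\in\mathcal Z$ and $\|e\|\le\sigma$, the scores at $Rz+e$ must satisfy:

- **(R1)** At most $N$ features have $q_j<1/2$.
- **(R2)** The restriction of $z$ to $\{j:q_j>1/4\}$ has norm at most $\epsilon/40$.

Thus a high score indicates that a feature can be discarded.

**Theorem 4.1.**

(a) *The set $\mathcal Z_k^+$ has an $(800k,\epsilon/520)$-router with $O(k\log(2m/k))$ rows.*

(b) *The set $\mathcal Z_k$ has an $(O(hrk),\sigma_0)$-router with $O(h^2rk\log^2m)$ rows. Here $\sigma_0=(\epsilon/2k)^{C_0}/\log m\le\epsilon/40$, for an absolute constant $C_0$.*

### 4.2 Capacity

**Theorem 4.2.** *The set $\mathcal Z_k$ has an $(\epsilon,\sigma_0)$-readout with*
$$d=O(h^2r^2k\log^2m),$$
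*whose probe is a ReLU network with one hidden layer and size $(m/\epsilon)^{O(h)}$.*

Choosing $r=\max\{16,\lceil(16k/\epsilon)^{\delta/2}\rceil\}$ gives $h\le\lceil2/\delta\rceil$ and yields our main conclusion.

**Corollary 4.3.** *For every $\delta\in(0,1]$, one hidden layer of size $(m/\epsilon)^{O(1/\delta)}$ reads $\mathcal Z_k$ to accuracy $\epsilon$ from dimension*
$$d=O_\delta\big(k^{1+\delta}\epsilon^{-\delta}\log^2m\big).$$

Since $d\ge k$ is necessary, the infimum of the attainable exponents is one. For example, fix $\epsilon\le1/2$ and let $m=k^4$. Linear probes need $\Omega(k^2)$ dimensions, while one hidden layer of polynomial size needs $O(k^{1.01})$. At the other end of the tradeoff, $r=16$ gives $d=O(k\log^2(2k/\epsilon)\log^2m)$ at quasi-polynomial size.

### 4.3 Robustness to Feature Noise

Sparse autoencoders usually model features as nonnegative. Such features cannot cancel in a sum, which improves both the dimension and the noise tolerance.

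**Theorem 4.4.** *The set $\mathcal Z_k^+$ has an $(\epsilon,\epsilon/520)$-readout with $d=O(rk\log(2m/k))$, whose probe is a ReLU network with one hidden layer and size $(m/\epsilon)^{O(h)}$. In particular, for $\delta\in(0,1]$, size $(m/\epsilon)^{O(1/\delta)}$ suffices at*
$$d=O\big(k^{1+\delta}\epsilon^{-\delta}\log(2m/k)\big).$$

For $\epsilon\le1/2$, the noise tolerance is optimal up to a constant. The vectors $0$ and $(2\epsilon,0,\dots,0)$ have activations within $4\epsilon$ of each other, so noise of norm $2\epsilon$ can make them identical.

### 4.4 Convergence in DepthThe gates in (1) are computed only once, so further layers can sum the series by repeated squaring.

**Theorem 4.5.** *For $r=16$, the probes in Theorems 4.2 and 4.4 can be replaced by ReLU networks of size $(m/\epsilon)^{O(1)}$ with $O(\log\log(16k/\epsilon))$ hidden layers.*

For nonnegative features, this reaches the compressed sensing dimension $O(k\log(2m/k))$. The depth is exponentially smaller than the bound for unrolled thresholding.

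### 4.5 Narrow Probes

**Theorem 4.6.** *Let $A$ be any matrix and let $W\le k-2$. Suppose each $z_i$ is recovered on $\mathcal Z_k$, with error less than $\epsilon$, by an arbitrary function of $W$ linear forms in $Az$. The forms may depend on $i$. Then each $z_i$ is recovered on $\mathcal Z_{k-W-1}$, with error less than $\epsilon$, by one linear form in $Az$.*

Garg et al. (2026) prove that linear recovery at sparsity $s$ requires $d=\Omega_\epsilon(\frac{s^2}{\log s}\log\frac ms)$, provided $\epsilon>\sqrt5\,s^{3/2}/\sqrt m$. For $W\le k/2$, the quadratic barrier therefore remains. This covers networks of any depth with a narrow first layer. It also covers MoE probes with a linear router and at most $k/4$ linear experts.

## 5 Conclusions

One hidden layer of polynomial size lowers the exponent of sparsity in the dimension from two to $1+\delta$, for any $\delta>0$. The reason is that routing filters interference, and that both the router and the resulting correction have small Fourier mass.

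We determine the exponent but not the lower-order factors. It remains open whether one hidden layer of polynomial size can reach $k\operatorname{polylog}m$. For signed features, our second logarithm also matters when $k$ is small: the improvement over linear probes applies when $k\ge(\log m)^{1+\Omega(1)}$. The nonnegative result has no such restriction. Finally, these are existence results for designed embeddings, with polynomials of large degree. They do not assert that training finds such representations.

## A Proofs and further analysis

### A.1 Auxiliary results

We use the existence of restricted isometries (Foucart and Rauhut, 2013, Theorem 9.2). For $1\le s\le m$ and $0<\beta<1$, there is a matrix $\Phi$ with $m$ columns and $O(\beta^{-2}s\log(2m/s))$ rows such that
$$\|P(I-\Phi^\top\Phi)P\|\le\beta \tag{2}$$
for every coordinate projection $P$ of rank at most $s$.

We also need a tail bound. Suppose $n$ indicators have probabilities at most $p_1,\dots,p_n$ conditionally on their predecessors, where $\sum p_i\le n/100$. Markov's inequality applied to $25^X$ shows that their sum $X$ satisfies
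$$\Pr[X\ge n/4]\le \exp(0.24n)\,25^{-n/4}\le0.6^n. \tag{3}$$

**Lemma A.1.** *Let $F$ be a wave on $\mathbb R^d$ of mass $C\ge1$ and bandwidth $\Omega\ge1$. For $\rho\ge1$ and $0<\alpha<1$, some ReLU network with one hidden layer and size $(2dC\Omega\rho/\alpha)^{O(1)}$ is within $\alpha$ of $F$ on $\{\|x\|\le\rho\}$.*

*Proof.* Sample $n$ times from the normalized measure $|\nu|$. This gives an unbiased estimate $F_n$ of $F$, which is an average of cosines with coefficients at most $C$ in absolute value. Both $F$ and $F_n$ are $C\Omega$-Lipschitz.

The ball has a net of radius $\alpha/(8C\Omega)$ with at most $(1+16C\Omega\rho/\alpha)^d$ points. At each point, Hoeffding's inequality bounds the probability of an error above $\alpha/4$ by $2\exp(-n\alpha^2/(32C^2))$. For polynomial $n$, some sample therefore satisfies $|F-F_n|\le\alpha/2$ on the whole ball.

Finally, replace the cosine by its piecewise linear interpolant on $[-\Omega\rho-\pi,\Omega\rho+\pi]$, with mesh at most $\alpha/(2C)$. This adds error at most $\alpha/2$ and uses $O(C\Omega\rho/\alpha)$ ReLUs per sample. ∎

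**Lemma A.2.** *For every integer $U\ge k$, there are $D=O(\log(2m/k))$ maps $\pi_t:[m]\to[U]$ with the following property. For every $\mathcal B\subseteq[D]\times[U]$ of size at most $DU/100$, fewer than $4U$ features $j$ satisfy $(t,\pi_t(j))\in\mathcal B$ for at least $D/4$ values of $t$.*

*Proof.* We may assume $4U\le m$. Choose all values independently and uniformly. By (3) and a union bound over $\mathcal B$ and over sets of $4U$ features, the failure probability is at most
$$2^{DU}\binom m{4U}0.6^{4UD}\le\big(0.26^D(m/U)^4\big)^U.$$
This is below one when $D$ is a sufficiently large multiple of $\log(2m/k)$. ∎

**Lemma A.3.** *There is an integer $8\le\Delta=O(\log m)$ such that the following holds for every $c\ge1$. Some binary matrix $H$, with $100\Delta\lceil c\rceil$ rows and $\Delta$ ones in each of its $m$ columns, satisfies*
$$\sum_a\psi((Hv)_a)\ge\frac\Delta2\sum_j\psi(v_j)$$
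*for every $v$ with at most $c$ nonzero entries and every function $\psi(u)=\min\{1,|u|/\eta\}$ with $\eta>0$.*

*Proof.* Divide the rows into $\Delta$ equal groups. In each column, put a one at an independent uniform position in each group.

Expose a fixed set of $s\le c$ columns in order. Each of their $\Delta s$ ones lands in an already occupied row with conditional probability at most $1/100$. By (3), they occupy at least $3\Delta s/4$ rows, except with probability $0.6^{\Delta s}$. If $0.6^\Delta\le1/(3m)$, a union bound gives a matrix for which this holds for all such sets.

Now order the support of $v$ by decreasing magnitude. Among these columns, call a one *leading* if it is the earliest in its row. Let $f_j$ be the number of leading ones in column $j$ minus the number of its other ones. Since $\psi$ is even and subadditive,
$$\sum_a\psi((Hv)_a)\ge\sum_jf_j\psi(v_j).$$
The first $s$ values of $f_j$ sum to at least $3\Delta s/4-\Delta s/4=\Delta s/2$. The values $\psi(v_j)$ are nonnegative and nonincreasing, so summation by parts proves the claim. ∎

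### A.2 Proof of Theorem 4.1(a)

Apply Lemma A.2 with $U=200k$. Index the rows of $R$ by cells $(t,b)\in[D]\times[U]$, and set
$$(Rz)_{t,b}=D^{-1/2}\sum_{j:\pi_t(j)=b}z_j .$$
With $\sigma=\epsilon/520$ and $\theta=\sigma/\sqrt{kD}$, define
$$q_j(x)=\frac1D\sum_{t=1}^D\kappa\big(x_{t,\pi_t(j)}/\theta\big).$$
This is a wave of mass one and bandwidth $2/\theta$. Fix $x=Rz+e$.

*Proof of (R1).* Call a cell bad if it contains an active feature or its noise exceeds $\theta$ in absolute value. There are at most $kD+\sigma^2/\theta^2=DU/100$ bad cells. In every other cell, the test is at least $\sin^21>0.7$. By Lemma A.2, all but $800k$ features have $q_j\ge\frac34\cdot0.7>\frac12$.

*Proof of (R2).* Call a cell quiet if $|x_{t,b}|<3\theta$. Every other cell has test value at most $1/9$. So a feature with $q_j>1/4$ lies in at least $D/8$ quiet cells. In a quiet cell, nonnegativity gives
$$\frac1D\sum_{j:\pi_t(j)=b}z_j^2\le(Rz)_{t,b}^2\le18\theta^2+2e_{t,b}^2 .$$
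Sum this over the quiet cells that contain an active feature, of which there are at most $kD$:
$$\frac18\sum_{j:q_j>1/4}z_j^2\le20\sigma^2 .$$
The norm in (R2) is therefore at most $13\sigma=\epsilon/40$. ∎

### A.3 Proof of Theorem 4.1(b)

#### A.3.1 Construction

Let $L$ be the least positive integer with $r^L>3200Lk$, and put $K=3200Lk$. Then $r^{L-1}\le K<r^L$. Moreover,
$$L=O(1+\log k/\log r)=O(h),$$
because the defining inequality holds whenever $L\ge40$ and $r^{L/2}\ge k$.

For $0\le\ell\le L$, define
$$c_\ell=\frac K{r^\ell},\qquad \eta_\ell=\frac{\epsilon}{40\sqrt k}(8r)^{\ell-L},\qquad \psi_\ell(u)=\min\{1,|u|/\eta_\ell\}.$$
Note that $c_0\ge k$ and $c_L<1\le c_{L-1}$.

Apply Lemma A.2 with $U=r^L$, and identify $[U]$ with the leaves of an $r$-ary tree of depth $L$. Each map $\pi_t$ places the features at the leaves of its own copy of this tree. A node $B$ defines a block, consisting of the features below it. We write $z_B$ for $z$ with all entries outside this block set to zero. Let $B_{t,\ell}(j)$ be the level-$\ell$ block containing $j$ in tree $t$.

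For $\ell\ge1$, let $H_\ell$ be the matrix of Lemma A.3 with $c=c_{\ell-1}$. For every block $B$ at level $\ell$, we measure $H_\ell z_B$. The total number of rows is
$$D\sum_{\ell=1}^Lr^\ell\cdot100\Delta\lceil c_{\ell-1}\rceil\le200DL\Delta rK=O(h^2rk\log^2m).$$
Each column has $DL\Delta$ ones. Dividing by $\sqrt{DL\Delta}$ gives $R$.

Put $\theta=\eta_0/4$. We have $(8r)^L\le(rK)^2=(2k/\epsilon)^{O(1)}$ and $D\Delta=O(\log^2m)$. Hence a sufficiently large $C_0$ ensures $\sqrt{DL\Delta}\,\sigma_0\le\theta/4$, and also $\sigma_0\le\epsilon/40$. After undoing the normalization, we observe
$$x_B=H_\ell z_B+e_B,\qquad\sum_B\|e_B\|^2\le\theta^2/16 .$$

Let $p_\ell=8/(\Delta\max\{c_\ell,1\})\le1$. The load test of a level-$\ell$ block and the score of a feature are
$$\tau_B=\prod_a\Big(1-p_\ell+p_\ell\,\kappa(x_{B,a}/\theta)\Big),\qquad q_j=\frac1D\sum_{t=1}^D\prod_{\ell=1}^L\tau_{B_{t,\ell}(j)} .$$
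Every factor has values in $[0,1]$ and mass one. The same is therefore true of $q_j$. The number of factors, the normalization and $1/\theta$ are all $(m/\epsilon)^{O(1)}$, and so is the bandwidth.

#### A.3.2 Few features are retained

Let $n(B)$ be the number of active features in $B$. They touch at most $\Delta n(B)$ of its rows. On an untouched row, $1-\kappa(x_{B,a}/\theta)\le e_{B,a}^2/\theta^2$. For $a_i\in[0,1]$ we have $\prod(1-a_i)\ge1-\sum a_i$. So along any path $B_1,\dots,B_L$ to a leaf,
$$\prod_{\ell=1}^L\tau_{B_\ell}\ge\frac{15}{16}-8\sum_{\ell=1}^L\frac{n(B_\ell)}{c_\ell}. \tag{4}$$

For a uniformly random leaf, $\mathbb E\,n(B_\ell)\le k/r^\ell$. The subtracted term in (4) thus has mean at most $8Lk/K=1/400$. By Markov's inequality, it exceeds $1/4$ for at most a $1/100$ fraction of the leaves of each tree.

Apply Lemma A.2 to this set of leaves. All but $4r^L\le4rK=O(hrk)$ features satisfy
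$$q_j\ge\frac34\cdot\frac{11}{16}>\frac12 .$$
This proves (R1).

#### A.3.3 Cancellation cannot hide a feature

Suppose $|z_j|>\eta_L$. We show that in every tree, some block containing $j$ has test value below $1/4$.

Fix a tree $t$, write $B_\ell=B_{t,\ell}(j)$, and define
$$\Psi_\ell=\sum_{i\in B_\ell}\psi_\ell(z_i).$$
We have $\Psi_0\le k\le c_0$ and $\Psi_L\ge1>c_L$. Let $\ell\ge1$ be the first level with $\Psi_\ell>c_\ell$. Then $\Psi_{\ell-1}\le c_{\ell-1}$ and $\Psi_\ell\ge\max\{c_\ell,1\}$.

Split $z_{B_\ell}=v+v'$, where $v$ contains the entries of magnitude above $\eta_{\ell-1}$. Since $B_\ell\subseteq B_{\ell-1}$, the vector $v$ has at most $c_{\ell-1}$ nonzero entries. For the remaining entries,
$$\sum_i\psi_\ell(v'_i)=\frac1{8r}\sum_i\psi_{\ell-1}(v'_i)\le\frac{c_{\ell-1}}{8r}\le\frac{\Psi_\ell}8 .$$
Lemma A.3 and subadditivity now give
$$\sum_a\psi_\ell\big((H_\ell z_{B_\ell})_a\big)\ge\frac\Delta2\cdot\frac78\Psi_\ell-\frac\Delta8\Psi_\ell=\frac5{16}\Delta\Psi_\ell. \tag{5}$$

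At most $\Delta k$ entries of $H_\ell z_{B_\ell}$ are nonzero. Those of magnitude at most $\eta_0$ contribute to (5) at most
$$\Delta k(8r)^{-\ell}\le\Delta c_\ell/16\le\Delta\Psi_\ell/16 .$$
Since $\psi_\ell\le1$, at least $\Delta\Psi_\ell/4$ entries exceed $\eta_0=4\theta$ in magnitude. After noise is added, these entries still exceed $3\theta$, so their value of $\kappa$ is below $1/4$. Consequently,
$$\tau_{B_\ell}\le\exp\left(-\frac34p_\ell\cdot\frac{\Delta\Psi_\ell}4\right)\le\exp(-3/2)<\frac14 .$$

This holds in every tree, so $q_j<1/4$. The restriction in (R2) therefore has norm at most $\sqrt k\,\eta_L=\epsilon/40$. ∎

### A.4 Proof of Theorems 4.2 and 4.4

Take the appropriate $(N,\sigma)$-router from Theorem 4.1. In both cases $\sigma\le\epsilon/40$. Choose $\Phi$ satisfying (2) with
$$s=\min\{m,N+k\},\qquad\beta=\tfrac12r^{-1/2}\le\tfrac18 .$$
Let $A$ be $R$ stacked on $\Phi$. Its columns have norm at most $2$. The matrix $\Phi$ has $O(r(N+k)\log(2m/k))$ rows, which gives the stated dimensions. Since $s\ge2$, all entries of $\Gamma=I-\Phi^\top\Phi$ have magnitude at most $\beta$, and so $\|\Gamma\|\le m\beta$.

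#### A.4.1 Gates

Put $\gamma=\epsilon/(40m)$ and $n=\lceil32\ln(1/\gamma)\rceil$. Define
$$g_j=\sum_{0\le a\le3n/8}\binom naq_j^a(1-q_j)^{n-a}\in[0,1].$$
By Hoeffding's inequality, $g_j\ge1-\gamma$ when $q_j\le1/4$, and $g_j\le\gamma$ when $q_j\ge1/2$.

The functions $q_j$ and $1-q_j$ have masses $1$ and $2$. Hence $g_j$ is a wave of mass $3^n=(m/\epsilon)^{O(1)}$ and polynomial bandwidth.

#### A.4.2 Error of the routed probe

Fix $z$ and the noise. Let $P$ project onto $\operatorname{supp}z\cup\{j:q_j<1/2\}$. By (R1), its rank is at most $s$. Also $\|G(I-P)\|\le\gamma$. Writing $M=G\Gamma G$, we obtain from (2)
$$\|G\Gamma P\|\le\beta+\gamma m\beta\le1,\qquad\|M\|\le\beta+2\gamma m\beta\le r^{-1/2}\le\tfrac14 .$$
In addition, $\|G\Phi^\top\|^2=\|G^2-M\|\le5/4$.

Let $u=(I-G)z$. Then $Pu=u$, and (R2) gives $\|u\|\le\epsilon/40+\gamma\sqrt k\le\epsilon/20$. Substituting $y=\Phi z+e'$ yields
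$$G\Phi^\top y=(I-M)z+w,\qquad w=-u-G\Gamma u+G\Phi^\top e' .$$
The preceding bounds give $\|w\|\le2\|u\|+2\sigma\le3\epsilon/20$.

The series (1) telescopes:
$$\hat z-z=-M^Jz+\sum_{t<J}M^tw .$$
For every $J\ge2h$, it follows that
$$\|\hat z-z\|\le r^{-h}\sqrt k+\frac43\|w\|\le\frac\epsilon{16}+\frac\epsilon5<\frac\epsilon3. \tag{6}$$

#### A.4.3 Conversion to one hidden layer

Let $b=\Phi^\top y$. Since $\|y\|\le3\sqrt k$, we have $|b_j|\le6\sqrt k$. In (1), replace each $b_j$ by $\sin(\lambda b_j)/\lambda$, where $\lambda=\epsilon/(20m)$. The output changes in norm by at most
$$\frac43\sqrt m\cdot\frac{\lambda^2(6\sqrt k)^3}6\le48\lambda^2m^2<\frac\epsilon3. \tag{7}$$

After this replacement, a coordinate of the $t$-th term of (1) is a sum of $m^t$ products. Each product consists of $2t+1$ gates, $t$ entries of $\Gamma$, and one sine of mass $1/\lambda$. Every output coordinate is therefore a wave of mass at most
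$$J\,m^J\,3^{2nJ}/\lambda=(m/\epsilon)^{O(h)}$$
and bandwidth $(m/\epsilon)^{O(1)}$.

All admissible activations have norm at most $2k+1$. Apply Lemma A.1 to each output with $\alpha=\epsilon/(3\sqrt m)$, and place all the hidden units in one layer. The size is $(m/\epsilon)^{O(h)}$. Together with (6) and (7), the total error is below $\epsilon$.

The last assertion of Theorem 4.4 follows by taking $r=\max\{16,\lceil(16k/\epsilon)^\delta\rceil\}$. ∎

### A.5 Proof of Theorem 4.5

Let $T=\lceil\log(2h)\rceil=O(\log\log(16k/\epsilon))$. Starting from $M_0=G\Gamma G$ and $v_0=G\Phi^\top y$, define
$$M_{t+1}=M_t^2,\qquad v_{t+1}=v_t+M_tv_t .$$
Then $v_T$ equals (1) with $J=2^T$, so (6) applies. Throughout the recursion, $\|M_t\|\le1/4$ and $\|v_t\|=O(\sqrt k)$.

Fix $\alpha\in(0,1)$. The entries of $M_0$ are waves of polynomial mass and bandwidth. So are those of $v_0$, after the sine replacement of Section A.4.3 with $\lambda=\alpha/(20m)$. By Lemma A.1, one hidden layer of size $(m/(\epsilon\alpha))^{O(1)}$ computes $M_0$ and $v_0$ within $\alpha$ in norm.

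Each update consists of sums of scalar products $ab=((a+b)^2-(a-b)^2)/4$. Interpolating the square piecewise linearly implements it within $\alpha$, using one further hidden layer of size $(m/\alpha)^{O(1)}$.

While the computed matrices have norm at most $1/2$, an update increases the matrix error by at most $\alpha$. It multiplies the vector error by at most $3/2$ and then adds $O(\sqrt k\,T\alpha)$. The final errors are therefore $O(T\alpha)$ and $O(2^T\sqrt k\,T\alpha)$. Take $\alpha=(\epsilon/m)^C$ for a large constant $C$. This maintains the norm bounds by induction and adds less than $\epsilon/3$ to (6). ∎

### A.6 Proof of Theorem 4.6

Fix $i$, and let $\mathbf e_i$ be the $i$-th basis vector. Write the $W$ linear forms as $\Theta z$, where the rows of $\Theta$ lie in the row space of $A$. Put $s=k-W-1$ and
$$Q=\{u:u_i=0,\ \|u\|_\infty\le1,\ \|u\|_1\le s\}.$$

We claim that $\epsilon\Theta\mathbf e_i\notin\Theta Q$. Otherwise, choose $u\in Q$ with $\Theta u=\epsilon\Theta\mathbf e_i$, and fix an orthant containing it. Within that orthant, minimize $\|u\|_1$ subject to $u_i=0$, $\|u\|_\infty\le1$ and $\Theta u=\epsilon\Theta\mathbf e_i$.

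This is a linear program over a box with $W$ equality constraints. An optimal vertex $u$ has at most $W$ coordinates with $0<|u_j|<1$. Since $\|u\|_1\le s$, it has at most $s$ coordinates with $|u_j|=1$. Hence $z=\epsilon\mathbf e_i-u$ belongs to $\mathcal Z_k$ and satisfies $\Theta z=0$. The probe gives the same output on $z$ and $-z$, so it errs by at least $\epsilon$ on one of them. This contradiction proves the claim.

The set $\Theta Q$ is compact, convex and symmetric. Strict separation gives a vector $w$ in the row space of $\Theta$ with
$$\epsilon w_i>\max_{u\in Q}|\langle w,u\rangle| .$$
Normalize it so that $w_i=1$. For $z\in\mathcal Z_s$ we have $z-z_i\mathbf e_i\in Q$, and therefore $|\langle w,z\rangle-z_i|<\epsilon$. Since $w$ lies in the row space of $A$, the function $\langle w,z\rangle$ is a linear form in $Az$. ∎
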